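# Second-Order Balance of Data Orderings and Faster Convergence of Sequential Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-convex guarantees for permutation-based SGD judge an order by the partial sums of its gradient errors, and multiply this measure by the smoothness constant. We show that for averaged iterates this product can be replaced by a much smaller quantity. Our bound depends on two further partial sums, which involve the Hessians. Under smoothness alone it recovers the known complexities up to logarithms, and with Lipschitz Hessians it improves them polynomially. In particular, Random Reshuffling (RR) on $n$ functions then finds a point with gradient norm at most $\varepsilon$ in $\tilde{\mathcal O}(n\varepsilon^{-2}+\varepsilon^{-3})$ steps instead of $\mathcal O(n\varepsilon^{-2}+\sqrt n\,\varepsilon^{-3})$. This complexity was previously known only for orders built by gradient balancing. We prove that no sequence of permutations improves the $\varepsilon^{-3}$ term for constant learning rates. In fixed dimension we also improve the $n\varepsilon^{-2}$ term, and a single shuffle suffices.

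## 1 Introduction

Training a model on a dataset is commonly written as the finite-sum problem

$$f^\star:=\inf_{x\in\mathbb R^d}\Big[f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big].$$

Sequential gradient methods take one step per function, following a permutation of the data in each epoch. **Random Reshuffling (RR)** draws a fresh uniform permutation every epoch, whereas **single shuffling** reuses one. We count the steps $K$ needed to find an $\varepsilon$-stationary point, meaning $\|\nabla f(x)\|\le\varepsilon$.

Mohtashami, Stich and Jaggi [16, Theorem 1] bound this number for any choice of orders. Suppose that each $f_i$ is $L$-smooth, the initial gap is at most $F_0$, the oracle noise has size $\zeta$, and the partial sums of $\nabla f_i-\nabla f$ along each order have norm at most $\sigma_\star$. Their theorem gives

$$K=\mathcal O\Big(\frac{F_0}{\varepsilon^2}\,L\,\tau_\varepsilon\Big),\qquad \tau_\varepsilon:=n+\frac{\sigma_\star}{\varepsilon}+\frac{\zeta^2}{\varepsilon^2}.\tag{1}$$

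Later work removed the term $n$ under a stronger condition on the order, and constructed orders with small $\sigma_\star$. The contribution $L\sigma_\star F_0/\varepsilon^3$ has remained in these analyses.

That contribution treats the whole fluctuation of the iterates within an epoch as a source of bias. However, the fluctuation is small, and over small distances the gradients are often nearly linear. A linear map shared by all functions commutes with averaging, so an average of iterates is affected only by nonlinearity and by differences between the Hessians. We turn this observation into a theorem that needs no convexity.

Our contributions are the following.

- We prove a refined order-dependent bound (Theorem 1). With $\rho$-Lipschitz Hessians, the factor $L$ multiplying $\tau_\varepsilon$ in (1) becomes $\sqrt{\rho\varepsilon}$, with additional terms that measure how well the order balances the Hessians.
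- We show that these terms are small for random orders. This removes the factor $\sqrt n$ from the leading term for RR (Corollary 4).
- We prove that the resulting leading term is optimal over all sequences of permutations, and that the new dependence on $\sigma_\star$ is tight, both up to logarithms (Theorem 5).

## 2 Related Works

The non-convex complexity $\mathcal O(n\varepsilon^{-2}+\sqrt n\,\varepsilon^{-3})$ of RR is due to Mishchenko et al. [15] and Nguyen et al. [17]. A recent survey [3] still lists it as the best known. Order-dependent bounds were given in [16] and by Lu et al. [13], who also treat single shuffling by a covering argument. Koloskova et al. [9] analyze blocks whose length is tied to the learning rate. With exact gradients and partial sums bounded at every point, their bound gives $\mathcal O(LF_0(1+\sigma_\star/\varepsilon)/\varepsilon^2)$. GraB [14] balances observed gradients and reaches $\tilde{\mathcal O}(n\varepsilon^{-2}+\varepsilon^{-3})$; see also the unified analysis [11]. Cha et al. [1] prove lower bounds over all orders for strongly convex and PŁ objectives. For convex components, Liu [12] shows that RR admits learning rates of order $1/L$.

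Lipschitz Hessians are known to speed up RR on strongly convex problems [6, 7]. The sharp rate there is due to Li [10], who needs this regularity only for $f$. Those proofs use contraction towards the minimizer. The second-order expansion of an epoch that motivates our measure appears in these works and in [18, 19].

For non-convex SGD with independent samples, Fang, Lin and Zhang [5] obtain $\tilde{\mathcal O}(\varepsilon^{-7/2})$ by averaging over a window in which the iterates stay close together. We borrow the use of window averages from them, and our noise term has their exponent. Exchanging gradients with averages under a Lipschitz Hessian is also central in [2]. The errors caused by an order are not martingale differences, so we need a deterministic descent argument (Lemma 7). Its choice of time scales uses the classical covering ideas of Vitali and Whitney.

## 3 Second-Order Convergence Bound

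### 3.1 Setup

Norms are Euclidean for vectors and spectral for matrices, and $f(x_0)-f^\star\le F_0$. The notation $\tilde{\mathcal O}$ hides polylogarithmic factors in all parameters, including $d$ and the failure probability.

**Assumption 1 ($L$-smoothness).** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Local linearization).** There are measurable maps $H_i:\mathbb R^d\to\mathbb R^{d\times d}$ and a nondecreasing function $\omega$ such that, for all $i,x,y$,

$$\|\nabla f_i(y)-\nabla f_i(x)-H_i(x)(y-x)\|\le\omega(\|y-x\|)\,\|y-x\|.$$

The same inequality then holds for $f$ with $H:=\frac1n\sum_iH_i$.

**Remark 1.** Assumption 2 does not restrict the problem, since Assumption 1 allows $H_i\equiv0$ and $\omega\equiv L$. When the Hessians are $\rho$-Lipschitz, we take $H_i=\nabla^2f_i$ and $\omega(s)=\rho s/2$.

**Assumption 3 (Light-tailed oracle noise).** Conditionally on the past, which includes the order of the current epoch, the noise $\xi_k$ at step $k$ has mean zero and satisfies $\mathbb E\exp(\|\xi_k\|^2/\zeta^2)\le \exp(1)$. The case $\zeta=0$ means exact gradients.

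### 3.2 Epoch-Based Gradient Descent

Epoch $t\ge0$ consists of the steps $tn,\dots,tn+n-1$. Its indices $i_k$ form a permutation of $[n]$, which may depend on all earlier epochs. The method is

$$x_{k+1}=x_k-\gamma\big(\nabla f_{i_k}(x_k)+\xi_k\big),\qquad 0\le k<K.\tag{2}$$

For a window length $\tau$, let

$$\bar x_k:=\frac1\tau\sum_{j=k}^{k+\tau-1}x_j,\qquad 0\le k\le K-\tau .$$

We say that a run **reaches accuracy $\varepsilon$** if at least nine tenths of these averages are $\varepsilon$-stationary. To output one of them, draw $k$ uniformly in advance and keep a running sum. The iterates themselves are unchanged.

### 3.3 Measuring the Balance of an Order

Let $e_k(x):=\nabla f_{i_k}(x)-\nabla f(x)$ and $E_k(x):=H_{i_k}(x)-H(x)$. For a step $k$ in epoch $t$, define

$$S_k(x):=\sum_{j=tn}^ke_j(x),\qquad B_k(x):=\sum_{j=tn}^kE_j(x),\qquad A_k(x):=\sum_{j=tn}^kB_j(x)e_j(x).$$

Both $S_k$ and $B_k$ vanish at the last step of the epoch. Given constants $\sigma_\star,\Lambda_\star,\alpha_\star$, the epoch is **balanced at $x$** if all its steps satisfy

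$$\|S_k(x)\|\le\sigma_\star,\qquad\|B_k(x)\|\le\Lambda_\star,\qquad\|A_k(x)\|\le n\alpha_\star .$$

**Assumption 4 (Balanced orders).** One of the following holds.

- **(a)** Every epoch is balanced at its starting point.
- **(b)** Every epoch is balanced at each point where it queries the oracle.

Version (a) corresponds to the condition in [16]. Version (b) follows from bounds that hold at every point, as in [9], and permits larger learning rates.

**Remark 2.** To motivate $A_k$, expand an epoch to second order in $\gamma$. This produces the term $\gamma^2\sum_kH_{i_k}S_{k-1}$, which earlier analyses in effect bound by $\gamma^2nL\sigma_\star$. Its part $\gamma^2H\sum_kS_{k-1}$ only reflects where the iterates lie on average. The remaining part $\gamma^2\sum_kE_kS_{k-1}$ equals $-\gamma^2A_k$ at the last step.

### 3.4 Main Results

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let Assumptions 1–3 hold, let $\varepsilon>0$ and $\beta\in(0,1)$, let $\tau\ge2$ be an integer, and put $\lambda:=\log_2(2\tau)$. Suppose that*

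$$\tau\ge C\Big(\frac{\sigma_\star}{\varepsilon}+\frac{\zeta^2\log(2K/\beta)}{\varepsilon^2}\Big),\tag{3}$$

$$\frac1\gamma\ge C\Big(L+\lambda\tau\,\omega(6\lambda\gamma\tau\varepsilon)+\Big(1+\frac n\tau\Big)\frac{\alpha_\star}{\varepsilon}+\lambda\Lambda_\star+\sqrt{\lambda\Lambda_\star L\tau}\Big),\tag{4}$$

$$K\ge C\Big(\frac{F_0}{\gamma\varepsilon^2}+\gamma L\tau^2+\tau\Big).\tag{5}$$

*For version (a) of Assumption 4, suppose also that $\tau\ge n$ and $1/\gamma\ge CnL$. Then, outside an event of probability at most $\beta$, every run of (2) that satisfies Assumption 4 reaches accuracy $\varepsilon$.*

Tuning $\tau$ and $\gamma$ gives the counterpart of (1). Let $\varepsilon_0:=\min\{\rho F_0/L,\sqrt{LF_0}\}$.

**Corollary 2.** *Let Assumptions 1, 3 and 4 hold, with $\rho$-Lipschitz Hessians $H_i=\nabla^2f_i$, and let $\varepsilon\le\varepsilon_0$. For suitable $\gamma$ and $\tau$, accuracy $\varepsilon$ is reached with probability at least $1-\beta$ after*

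$$K=\tilde{\mathcal O}\Big(\frac{F_0}{\varepsilon^2}\Big(\kappa L+\sqrt{\rho\varepsilon}\;\tau_\varepsilon+\sqrt{\Lambda_\star L\tau_\varepsilon}+\frac{\alpha_\star}{\varepsilon}\Big)\Big)\tag{6}$$

*steps, where $\kappa=n$ in version (a) and $\kappa=1$ in version (b).*

Both statements are proved in Appendix A.

### 3.5 Discussion

**Recovering earlier bounds.** Take $H_i\equiv0$ and $\omega\equiv L$, so that $\Lambda_\star=\alpha_\star=0$. Then (4) allows $1/\gamma=\Theta(\lambda L\tau)$. For $\varepsilon^2\le LF_0$, version (a) gives (1) and version (b) gives the complexity quoted from [9], both up to logarithms.

**Size of the improvement.** With $H_i=\nabla^2f_i$ we may always take $\Lambda_\star\le2nL$. The identity $A_k=B_kS_k-\sum_{j\le k}E_jS_{j-1}$ within an epoch then allows $\alpha_\star\le4L\sigma_\star$. Hence (6) is never worse than (1), up to logarithms, once $\rho\varepsilon\le L^2$.

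In terms of the squared gradient norm, the order term $(L\sigma_\star F_0/K)^{2/3}$ of [16] is replaced by

$$\Big(\frac{\alpha_\star F_0}{K}\Big)^{2/3}+\Big(\frac{(\sqrt\rho\,\sigma_\star+\sqrt{\Lambda_\star L\sigma_\star})F_0}{K}\Big)^{4/5}.$$

Thus $\alpha_\star$ governs the leading effect of the order, and $\sigma_\star$ enters a term that decays faster.

**Scope.** The faster rates use continuity of the Hessians and concern window averages. Unlike [16], we assume light tails and full permutations, and we omit error terms proportional to $\|\nabla f\|$ (their $M_\star$ and $P$). Our comparisons concern iteration (2). Other methods, such as variance reduction [4], can be faster.

## 4 How Good Are Random Permutations?

### 4.1 Effectiveness of Shuffling

In this section the Hessians are $\rho$-Lipschitz, and we use the heterogeneity condition of [11, 14].

**Assumption 5 (Bounded heterogeneity).** For all $i$ and $x$, $\|\nabla f_i(x)-\nabla f(x)\|\le\sigma$.

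Put $\delta:=\min\{L,\sqrt{\rho\sigma}\}$ and $\bar\rho:=\rho+L\delta/\sigma$.

**Lemma 3.** *Let Assumptions 1 and 5 hold, fix $x$, and put $\iota:=\log(2nd/\beta)$. With probability at least $1-\beta$, a uniform permutation is balanced at $x$ with*

$$\sigma_\star=C\sigma\sqrt{n\iota},\qquad\Lambda_\star=C\delta\sqrt{n\iota},\qquad\alpha_\star=C\delta\sigma\iota,$$

*where $C$ is an absolute constant.*

The gain comes from $\alpha_\star$, which has no factor $\sqrt n$. Appendix B proves the lemma and the following consequence.

**Corollary 4.** *Let Assumptions 1, 3 and 5 hold and let $\varepsilon\le\varepsilon_0$. For suitable $\gamma$ and $\tau$, RR reaches accuracy $\varepsilon$ with probability at least $1-\beta$ after*

$$K=\tilde{\mathcal O}\Big(F_0\Big[\frac{nL}{\varepsilon^2}+\frac{\delta\sigma}{\varepsilon^3}+\sqrt{\bar\rho}\Big(\frac n{\varepsilon^{3/2}}+\frac{\sqrt n\,\sigma}{\varepsilon^{5/2}}+\frac{\zeta^2}{\varepsilon^{7/2}}\Big)\Big]\Big)\tag{7}$$

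*steps. With exact gradients, both RR and single shuffling also do so after*

$$K=\tilde{\mathcal O}\Big(F_0\Big[\frac{L}{\varepsilon^2}+\frac{d\,\delta\sigma}{\varepsilon^3}+\sqrt{\bar\rho}\Big(\frac n{\varepsilon^{3/2}}+\frac{\sqrt{nd}\,\sigma}{\varepsilon^{5/2}}\Big)\Big]\Big).\tag{8}$$

The table compares these bounds for exact gradients, suppressing logarithms and $L,\rho,\sigma,F_0$. It uses $\sqrt n\,\varepsilon^{-5/2}\le n\varepsilon^{-2}+\varepsilon^{-3}$.

| Order | Earlier bound (Lipschitz gradients) | This work (also Lipschitz Hessians) |
|---|---|---|
| RR, any $d$ | $n\varepsilon^{-2}+\sqrt n\,\varepsilon^{-3}$ [15, 17] | $n\varepsilon^{-2}+\varepsilon^{-3}$ |
| RR or single shuffling, fixed $d$ | $n\varepsilon^{-2}+\sqrt n\,\varepsilon^{-3}$ [13] | $n\varepsilon^{-3/2}+\sqrt n\,\varepsilon^{-5/2}+\varepsilon^{-3}$ |

For example, let $d$ be fixed and $n=\varepsilon^{-3/2}$. Then (8) is $\tilde{\mathcal O}(\varepsilon^{-13/4})$, whereas the earlier shuffling bound is $\varepsilon^{-15/4}$. The standard bound for full gradient descent and the bound of [5] for SGD are both $\varepsilon^{-14/4}$.

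### 4.2 Limits of Choosing the Order

**Theorem 5.** *There is an absolute constant $c>0$ such that, for all $L,\rho,\sigma,F_0>0$, some $\varepsilon_1>0$ has the following property. Let $n$ be even, $\varepsilon\le\varepsilon_1/n$ and $\gamma\le1/L$. In each case below there is an instance with exact gradients, $\rho$-Lipschitz Hessians and gap at most $F_0$, satisfying Assumptions 1 and 5, on which the convex hull of $x_0,\dots,x_K$ contains no $\varepsilon$-stationary point.*

1. *$K\le c\,\delta\sigma F_0/\varepsilon^3$, and the sequence of permutations is arbitrary.*
2. *$K\le c\sqrt\rho\,\sigma F_0/\varepsilon^{5/2}$, and the order is a fixed one that is balanced everywhere with $(\sigma_\star,\Lambda_\star,\alpha_\star)=(\sigma,0,0)$.*

The proof is in Appendix C. In the first case the orders may be chosen with full knowledge of the instance. It matches the $\varepsilon^{-3}$ term of (7) in every parameter. So at high accuracy, order selection can improve the worst-case guarantee of averaged RR on this class by at most logarithmic factors. The second case shows that the term $\sqrt\rho\,\sigma_\star F_0/\varepsilon^{5/2}$ in (6) is needed.

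## 5 Future Work

We do not know whether the polynomial dependence on $d$ in (8) is necessary. It is also open how far the results extend to noise with only a second moment, or to heterogeneity that grows with $\|\nabla f\|$. Theorem 5 is a worst-case statement, so selecting orders to reduce $\alpha_\star$ may still help on particular datasets.

## 6 Conclusion

We refined the order-dependent analysis of sequential gradient methods by tracking partial sums of Hessians alongside those of gradients. With Lipschitz Hessians, the gradient partial sums drop out of the leading term. As a result, RR with an averaged output attains, up to logarithms, the best leading term available to any sequence of permutations with a constant learning rate.

## Appendix A. Proof of Theorem 1

Throughout this appendix, put

$$\theta:=\tfrac1{20},\qquad R:=\tfrac12\gamma\tau\varepsilon,\qquad r:=R/2500,\qquad D:=3\lambda R,\qquad\ell:=\omega(4D).$$

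An *interval* is a nonempty set of consecutive integers in $[0,K]$. Let $\bar x_I$ be the mean of the iterates indexed by $I$, and let $\operatorname{Var}(I):=\frac1{|I|}\sum_{k\in I}\|x_k-\bar x_I\|^2$. An interval with $|I|\le\tau$ is **wide** if $\operatorname{Var}(I)>R^2$. It is **calm** if none of its subintervals, itself included, is wide. Singletons are calm.

**Lemma 6.** *The iterates indexed by a calm interval have diameter at most $D$.*

*Proof.* Let $I$ be calm and $k\in I$. We can pass from $I$ to $\{k\}$ in at most $\lambda$ steps, each replacing an interval $J$ by a subinterval $J'$ of size $\lceil|J|/2\rceil$. By Jensen's inequality, $\|\bar x_{J'}-\bar x_J\|^2\le2\operatorname{Var}(J)\le2R^2$. Hence $\|x_k-\bar x_I\|\le\sqrt2\lambda R\le D/2$. ∎

The next lemma is deterministic. Its proof follows a moving average whose memory shortens wherever the iterates move quickly.

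**Lemma 7.** *Let Assumptions 1 and 2 hold, with $\gamma L\le1/80$ and $\gamma\tau\ell\le1/40$. Suppose that $x_{k+1}=x_k-\gamma(\nabla f(x_k)+b_k+u_k)$ for $0\le k<K$, where*

- **(H1)** *$\|b_k\|\le\theta\|\nabla f(y)\|$ whenever $\|y-x_k\|\le2D$;*
- **(H2)** *$\gamma\|\sum_{k\in J}u_k\|\le r$ for every calm interval $J\subseteq[0,K-1]$.*

*Then the number of $k\in[0,K-\tau]$ with $\|\nabla f(\bar x_k)\|>\varepsilon$ is at most*

$$\frac{1088F_0}{\gamma\varepsilon^2}+\frac{K+2\gamma L\tau^2}{40}.$$

*Proof.* **Step 1: a slowly varying time scale.** Go through the wide intervals in order of increasing size, keeping each one that is disjoint from those already kept. Call the resulting family $\mathcal W$. Every wide $J$ meets some $I\in\mathcal W$ with $|I|\le|J|$. Define

$$h_k:=\min\Big\{\tau,\ \frac1{\gamma L}+k,\ \min_{I\in\mathcal W}\big(|I|+\operatorname{dist}(k,I)\big)\Big\},\qquad m_k:=\max\{1,\theta h_k\}.$$

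Then $|h_{k+1}-h_k|\le1$, $|m_{k+1}-m_k|\le\theta$ and $\theta h_k\le m_k\le h_k$. Moreover, $h_j\le2|J|$ whenever $j$ lies in a wide interval $J$.

Suppose $m_k>1$, so that $h_k>20$, and let $s:=\lfloor h_k/4\rfloor\ge h_k/8$. The interval $J_k:=[k-s,k]\cap[0,K]$ is calm, since a wide subinterval would give $h_k\le2(s+1)+s<h_k$. On $J_k$ we have $|m_j-m_k|\le m_k/4$. If $k\ge s$, it follows that

$$\pi:=\prod_{j=k-s+1}^k\Big(1-\frac1{m_j}\Big)\le\exp\Big(-\frac{4s}{5m_k}\Big)\le \exp(-2)<\frac14 .$$

**Step 2: the moving average.** Starting from $p_0:=x_0$ and $z_0:=0$, define

$$v_k:=\frac{x_k-p_k}{m_k},\qquad p_{k+1}:=p_k+v_k,\qquad z_{k+1}:=\Big(1-\frac1{m_k}\Big)z_k+\frac{\gamma u_k}{m_k}.$$

Here $k\le K$ for $v_k$ and $p_{k+1}$, and $k<K$ for $z_{k+1}$. We show by induction that

$$\|x_k-p_{k+1}\|\le2D,\qquad\|z_{k+1}\|\le2r/m_k.\tag{9}$$

If $m_k=1$, then $p_{k+1}=x_k$ and $z_{k+1}=\gamma u_k$, so (H2) gives (9). If $m_k>1$ and $k\ge s$, unroll $s$ steps:

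$$p_{k+1}=\pi p_{k-s+1}+\sum_{j=k-s+1}^k\pi_jx_j,\qquad z_{k+1}=\pi z_{k-s+1}+\gamma\sum_{j=k-s+1}^k\pi_ju_j,$$

where $\pi_j:=m_j^{-1}\prod_{i=j+1}^k(1-1/m_i)$ and $\pi+\sum_j\pi_j=1$. Lemma 6 on $J_k$ and the induction hypothesis give $\|x_k-p_{k+1}\|\le D+2\pi D\le2D$.

The weights are nondecreasing, because $\pi_{j-1}=\pi_j(m_j-1)/m_{j-1}$. Summation by parts and (H2) therefore give $\gamma\|\sum_j\pi_ju_j\|\le\pi_kr=r/m_k$. Hence

$$\|z_{k+1}\|\le\frac r{m_k}+\frac14\cdot\frac{2r}{m_{k-s}}\le\frac{2r}{m_k}.$$

If $k<s$, unroll down to $p_0=x_0$ and $z_0=0$ and use the same estimates. This proves (9).

**Step 3: the moving average approximately follows the gradient.** Put

$$G_k:=\gamma\nabla f(p_k),\qquad Q:=\sum_{k=0}^K\big(\|v_k\|^2+\|G_k\|^2\big),$$

$$\nu_k:=m_k(G_{k+1}-G_k)-\big(\gamma\nabla f(x_k)-G_k\big).$$

Recall that $p_{k+1}=p_k+v_k$ and $x_k=p_k+m_kv_k$. If $m_k\ge2$, then (9) gives $\|m_kv_k\|\le4D$. Apply Assumption 2 at $p_k$ to both differences in $\nu_k$. The linear terms cancel, leaving $\|\nu_k\|\le2\gamma\ell m_k\|v_k\|$. If $m_k<2$, smoothness gives $\|\nu_k\|\le4\gamma L\|v_k\|$. In both cases $\|\nu_k\|\le\theta\|v_k\|$.

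The update of $x_k$ can be written as

$$m_{k+1}v_{k+1}=(m_k-1)v_k-\gamma\nabla f(x_k)-\gamma b_k-\gamma u_k .$$

Substitute $\gamma\nabla f(x_k)=m_kG_{k+1}-(m_k-1)G_k-\nu_k$ and $\gamma u_k=m_kz_{k+1}-(m_k-1)z_k$. For $w_k:=v_k+G_k+z_k$, this gives

$$m_kw_{k+1}=(m_k-1)w_k+y_k,\qquad y_k:=(m_k-m_{k+1})v_{k+1}+\nu_k-\gamma b_k .$$

By (9) and (H1), $\gamma\|b_k\|\le\theta\|G_{k+1}\|$. Thus $\|y_k\|\le\theta(\|v_{k+1}\|+\|v_k\|+\|G_{k+1}\|)$, and $\sum_{k<K}\|y_k\|^2\le6\theta^2Q$.

By convexity, $m_k\|w_{k+1}\|^2\le(m_k-1)\|w_k\|^2+\|y_k\|^2$. Summing and using $m_{k-1}-m_k+1\ge1-\theta$, we get

$$(1-\theta)\sum_{k=0}^K\|w_k\|^2\le m_0\|w_0\|^2+6\theta^2Q .$$

Now $w_0=G_0$, $m_0\le1/(\gamma L)$ and $\|\nabla f(x_0)\|^2\le2LF_0$. Therefore

$$\sum_{k=0}^K\|w_k\|^2\le3\gamma F_0+Q/50.\tag{10}$$

**Step 4: the cost of short time scales.** Let $I\in\mathcal W$. For $k\in I$ we have $m_k\le|I|$ and $x_k-p_{\min I}=m_kv_k+\sum_{j\in I,\,j<k}v_j$. By Cauchy–Schwarz,

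$$R^2<\operatorname{Var}(I)\le\frac1{|I|}\sum_{k\in I}\|x_k-p_{\min I}\|^2\le4|I|\sum_{k\in I}\|v_k\|^2 .$$

The members of $\mathcal W$ are disjoint, so

$$\sum_{I\in\mathcal W}\frac1{|I|}\le\frac{4Q}{R^2}.\tag{11}$$

We also have $\sum_k(|I|+\operatorname{dist}(k,I))^{-2}\le3/|I|$ and $\sum_{k\ge0}(\frac1{\gamma L}+k)^{-2}\le2\gamma L$. Together with (9), these yield

$$\sum_{k=0}^K\|z_k\|^2\le1600r^2\sum_{k<K}h_k^{-2}\le1600r^2\Big(\frac K{\tau^2}+2\gamma L+\frac{12Q}{R^2}\Big).\tag{12}$$

**Step 5: descent.** Smoothness and $v_k+G_k=w_k-z_k$ give

$$2\gamma\big(f(p_{k+1})-f(p_k)\big)\le\|w_k-z_k\|^2-\|G_k\|^2-(1-\gamma L)\|v_k\|^2 .$$

Sum over $0\le k\le K$ and insert (10) and (12):

$$\frac{79}{80}Q\le8\gamma F_0+3200r^2\Big(\frac K{\tau^2}+2\gamma L\Big)+\Big(\frac1{25}+\frac{38400\,r^2}{R^2}\Big)Q .$$

Since $r=R/2500$, we conclude that

$$Q\le16\gamma F_0+6400r^2\big(K/\tau^2+2\gamma L\big).\tag{13}$$

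**Step 6: counting windows.** Call $k\in[0,K-\tau]$ *good* if $[k,k+\tau-1]$ is calm and $\|x_{k+\tau}-x_k\|\le R$.

A window that is not calm meets a member of $\mathcal W$. Each member meets at most $2\tau$ windows, and $|\mathcal W|\le4\tau Q/R^2$ by (11). Moreover,

$$x_{k+\tau}-x_k=m_{k+\tau}v_{k+\tau}-m_kv_k+\sum_{j=k}^{k+\tau-1}v_j,$$

so $\sum_k\|x_{k+\tau}-x_k\|^2\le9\tau^2Q$. Hence at most $17\tau^2Q/R^2$ indices are not good. By (13), this is at most the number stated in the lemma.

Finally, let $k$ be good. Every iterate of its window lies within $D$ of $\bar x_k$, and their variance is at most $R^2$. By Assumption 2 at $\bar x_k$, the mean of $\nabla f(x_j)$ over the window differs from $\nabla f(\bar x_k)$ by at most $\ell R$. By (H1), $\|b_j\|\le\theta\|\nabla f(\bar x_k)\|$ on the window. Averaging the updates and using (H2), we obtain

$$(1-\theta)\|\nabla f(\bar x_k)\|\le\frac{R+r}{\gamma\tau}+\ell R\le\frac{1.03R}{\gamma\tau}.$$

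Thus $\|\nabla f(\bar x_k)\|\le2R/(\gamma\tau)=\varepsilon$. ∎

We use the following consequence of [8, Theorem 2.1]. Let $X_1,\dots,X_m$ be martingale differences in $\mathbb R^d$ with $\mathbb E[\exp(\|X_j\|^2/s^2)\mid\text{past}]\le \exp(1)$. Then $\|\sum_jX_j\|\le C_1s\sqrt{m\log(2/\beta)}$ with probability at least $1-\beta$, where $C_1$ is absolute.

*Proof of Theorem 1.* We verify the hypotheses of Lemma 7.

**Decomposition.** In version (a), call an epoch with starting point $o$ *fast* if $\gamma n\|\nabla f(o)\|>D$. All other epochs, and all epochs in version (b), are *slow*. Set $b_k:=e_k(x_k)-e_k(o)$ in fast epochs and $b_k:=0$ in slow ones. With $u_k:=e_k(x_k)+\xi_k-b_k$, iteration (2) has the required form.

Given a left endpoint $j_0$, assign to each $k\ge j_0$ the *anchor*

$$\hat x_k:=x_{n\lfloor k/n\rfloor}\ \text{ in version (a)},\qquad\hat x_k:=x_{\max\{j_0,\,n\lfloor k/n\rfloor\}}\ \text{ in version (b)}.$$

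The anchor is constant within an epoch. Let $M_k:=B_k(\hat x_k)$ if the epoch is slow and $\|B_k(\hat x_k)\|\le\Lambda_\star$, and $M_k:=0$ otherwise.

For fixed $j_0$, the matrix $M_k$ is determined before $\xi_k$ is drawn. A union bound over at most $2K^2$ sums therefore shows the following. With probability at least $1-\beta$, every interval $[j_0,j_1]\subseteq[0,K-1]$ of size at most $\tau$ satisfies

$$\Big\|\sum_{k=j_0}^{j_1}\xi_k\Big\|\le Z,\qquad\Big\|\sum_{k=j_0}^{j_1}M_k\xi_k\Big\|\le\Lambda_\star Z,\qquad\text{where } Z=\mathcal O\big(\zeta\sqrt{\tau\log(2K/\beta)}\big).$$

From now on, assume this event and Assumption 4. Each epoch is then balanced at its anchor. Put $c:=10^{-6}$. For $C$ large enough, (3) and (4) give

$$\max\{\gamma\sigma_\star,\ \gamma Z,\ \gamma^2(\tau+n)\alpha_\star\}\le cR,\qquad\max\{\gamma L,\ \lambda\gamma\tau\ell,\ \lambda\gamma\Lambda_\star,\ \lambda\gamma^2\Lambda_\star L\tau\}\le c.\tag{14}$$

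In version (a) we also have $\gamma nL\le c$.

**Condition (H1).** Only version (a) needs an argument. Let $\Delta$ be the largest distance from $o$ to an iterate of its epoch. Summing the updates, and using $n\le\tau$ for the noise, gives

$$\Delta\le\gamma n\|\nabla f(o)\|+\gamma\sigma_\star+\gamma Z+\gamma nL\Delta.$$

Hence $\Delta\le2(\gamma n\|\nabla f(o)\|+D)$. In a slow epoch this gives $\Delta\le4D$. In a fast epoch it gives $\Delta\le4\gamma n\|\nabla f(o)\|$, so $\|b_k\|\le2L\Delta\le8c\|\nabla f(o)\|$. In a fast epoch, every $y$ within $2D$ of $x_k$ also satisfies

$$\|\nabla f(y)\|\ge\|\nabla f(o)\|-L(\Delta+2D)\ge(1-6c)\|\nabla f(o)\|.$$

This proves (H1).

**Condition (H2).** Let $J=[j_0,j_1]\subseteq[0,K-1]$ be calm, and write $\hat e_k:=e_k(\hat x_k)$. If $k\in J$ lies in a slow epoch, then $\|x_k-\hat x_k\|\le4D$. This was just shown in version (a), and follows from Lemma 6 in version (b).

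Sums of $e_k$ over a complete epoch vanish at any fixed point. So the sum of $\hat e_k$ over any subinterval of $J$ has norm at most $2\sigma_\star$. Assumption 2 now gives

$$\Big\|\sum_{k\in J}u_k\Big\|\le2\sigma_\star+Z+8\tau\ell D+\Big\|\sum_{k\in J\text{ slow}}E_k(\hat x_k)(x_k-\hat x_k)\Big\|.$$

Sum by parts within each slow epoch. The partial sums of $E_k$ vanish at epoch boundaries, so boundary terms remain only at $j_0$ and $j_1$. The last norm is therefore at most

$$8\Lambda_\star D+\Big\|\sum_{k=j_0}^{j_1-1}M_k(x_{k+1}-x_k)\Big\|.$$

With $g:=\nabla f(x_{j_0})$, write

$$x_{k+1}-x_k=-\gamma(\hat e_k+\xi_k+g+\eta_k),\qquad\eta_k:=\nabla f(x_k)-g+e_k(x_k)-\hat e_k.\tag{15}$$

In slow epochs $\|\eta_k\|\le9LD$. In fast epochs (H1) gives $\|\eta_k\|\le LD+\theta\|g\|$. Summing (15) over $j_0\le k<j_1$ and using $\|x_{j_1}-x_{j_0}\|\le D$, we find

$$(1-\theta)\gamma(j_1-j_0)\|g\|\le D+3cR+9\gamma\tau LD.$$

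Consequently $\gamma\sum_{k=j_0}^{j_1-1}\|g+\eta_k\|\le20D(1+\gamma\tau L)$.

The interval $J$ meets at most $\tau/n+2$ epochs. Each slow one contributes to $\sum_kM_k\hat e_k$ a difference of two partial sums $A_k$, evaluated at its anchor. Thus $\|\sum_kM_k\hat e_k\|\le4(\tau+n)\alpha_\star$. Collecting the estimates,

$$\begin{aligned}\gamma\Big\|\sum_{k\in J}u_k\Big\|\le{}&2\gamma\sigma_\star+\gamma Z+8\gamma\tau\ell D+8\gamma\Lambda_\star D\\&+4\gamma^2(\tau+n)\alpha_\star+\gamma^2\Lambda_\star Z+20\gamma\Lambda_\star D(1+\gamma\tau L).\end{aligned}$$

By (14) and $D=3\lambda R$, this is at most $176cR\le r$. This proves (H2).

Lemma 7 and (5) now show that at most $K/20$ window averages fail to be $\varepsilon$-stationary. By (5) there are at least $K/2$ windows, which completes the proof. ∎

*Proof of Corollary 2.* Let $\tau$ be the smallest integer larger than $n$ that satisfies (3), so that $\tau=\tilde{\mathcal O}(\tau_\varepsilon)$. We may assume $\Lambda_\star\le2nL$, and then $\Lambda_\star\le\sqrt{2\Lambda_\star L\tau}$. With $\omega(s)=\rho s/2$, all conditions on $\gamma$ hold for

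$$1/\gamma=C'\big(\kappa L+\lambda\tau\sqrt{\rho\varepsilon}+\lambda\sqrt{\Lambda_\star L\tau}+\alpha_\star/\varepsilon\big),$$

where $C'$ is a large absolute constant. In particular $\gamma\tau\le(\rho\varepsilon)^{-1/2}$. Since $\varepsilon\le\varepsilon_0$, both $\gamma L\tau^2$ and $\tau$ are then at most $F_0/(\gamma\varepsilon^2)$. So (5) holds with $K=\mathcal O(F_0/(\gamma\varepsilon^2))$. The choices of $\tau$ and $\gamma$ depend on $K$ only through logarithms, and (6) follows. ∎

## Appendix B. Proofs of Lemma 3 and Corollary 4

We use the matrix Azuma inequality [20, Theorem 7.1], which applies to vectors through their symmetric dilation. Let $X_j$ be martingale differences that are vectors in $\mathbb R^d$ or symmetric $d\times d$ matrices, with $\|X_j\|\le c_j$. Then

$$\Pr\Big(\Big\|\sum_jX_j\Big\|\ge s\Big)\le2(d+1)\exp\Big(-\frac{s^2}{8\sum_jc_j^2}\Big).$$

*Proof of Lemma 3.* Number the steps $1,\dots,n$ and omit the argument $x$. For a unit vector $u$, Taylor's theorem for $e_j$ gives $s\|E_ju\|\le2\sigma+\rho s^2$ for all $s>0$. Taking $s=\sqrt{\sigma/\rho}$, and noting that $\|E_j\|\le2L$, we get $\|E_j\|\le3\delta$.

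Given the first $j-1$ indices, the mean of $e_j$ is $\mu_j:=-S_{j-1}/(n-j+1)$. We have $\mu_1=0$, and $\mu_{j+1}-\mu_j=(\mu_j-e_j)/(n-j)$ is a martingale difference of norm at most $2\sigma/(n-j)$. Since $\sum_{i<j}(n-i)^{-2}\le2/(n-j+1)$, with probability at least $1-\beta/3$,

$$\|\mu_j\|=\mathcal O\Big(\sigma\sqrt{\iota/(n-j+1)}\Big)\quad\text{for all }j.$$

This gives $\|S_j\|=\mathcal O(\sigma\sqrt{n\iota})$. The same argument applied to the $E_j$ gives $\|B_j\|\le\Lambda$ for all $j$, with probability at least $1-\beta/3$, for some $\Lambda=\mathcal O(\delta\sqrt{n\iota})$.

Now decompose

$$A_k=\sum_{j\le k}E_je_j+\sum_{j\le k}B_{j-1}\mu_j+\sum_{j\le k}B_{j-1}(e_j-\mu_j).$$

The first sum has norm at most $3n\delta\sigma$. On the two events above, the second is $\mathcal O(\Lambda\sigma\sqrt{n\iota})$. On those events the third is unchanged if its terms are multiplied by $\mathbf 1\{\|B_{j-1}\|\le\Lambda\}$. It then becomes a martingale with increments of norm at most $2\Lambda\sigma$. Hence it is $\mathcal O(\Lambda\sigma\sqrt{n\iota})$ for all $k$, except with probability $\beta/3$. Altogether $\|A_k\|=\mathcal O(n\delta\sigma\iota)$. ∎

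*Proof of Corollary 4.* Under RR, each permutation is independent of the starting point of its epoch. Lemma 3 and a union bound over the epochs give Assumption 4(a) with probability at least $1-\beta/2$. The constants satisfy $\Lambda_\star=\sigma_\star\delta/\sigma\le\tau_\varepsilon\varepsilon\delta/\sigma$, and so

$$\sqrt{\Lambda_\star L\tau_\varepsilon}\le\sqrt{\bar\rho\varepsilon}\;\tau_\varepsilon.\tag{16}$$

Theorem 1, tuned as in Corollary 2 with failure probability $\beta/2$, now gives (7).

For (8), let the gradients be exact and $\gamma\le1/L$. Smoothness gives $f(x_{k+1})\le f(x_k)+\gamma\sigma^2/2$, hence $\|\nabla f(x_k)\|^2\le2LF_0+K\sigma^2$. All iterates therefore lie in the deterministic ball around $x_0$ of radius

$$R_0:=K\big(\sigma+\sqrt{2LF_0+K\sigma^2}\big)/L.$$

The maps $S_k$, $B_k$ and $A_k$ are Lipschitz with constants $3n\delta$, $2n\rho$ and $n^2(2\rho\sigma+9\delta^2)$. Over a distance $\eta:=\delta/(n\rho)$, they change by at most $3\sigma$, $2\delta$ and $11n\delta\sigma$, respectively.

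The ball has an $\eta$-net with at most $(1+2R_0/\eta)^d$ points. Apply Lemma 3 at every net point and in every epoch. The union bound uses only that each permutation is uniform, so it also covers single shuffling. We obtain Assumption 4(b), with constants of the form given in Lemma 3 and $\iota=\tilde{\mathcal O}(d)$. Then (6) and (16) give (8). ∎

## Appendix C. Proof of Theorem 5

Every smallness condition on $\varepsilon$ below follows from $\varepsilon\le\varepsilon_1/n$, for a suitable $\varepsilon_1=\varepsilon_1(L,\rho,\sigma,F_0)$.

**Small learning rates.** Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Let

$$X:=\frac{F_0}{4\varepsilon},\qquad f'(x):=-2\varepsilon\chi(x/X),\qquad x_0:=0 .$$

The gap is at most $F_0$. For small $\varepsilon$ we have $|f''|\le L/2$ and $|f'''|\le\rho/2$. No point of $(-\infty,X]$ is $\varepsilon$-stationary. If all $f_i$ equal $f$, the iterates stay in this half-line whenever

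$$K\le F_0/(8\gamma\varepsilon^2).\tag{17}$$

**Case 1.** By (17), we may assume $\gamma\ge8192\,\varepsilon/(\delta\sigma)$. Keep $f$, choose signs $s_i\in\{\pm1\}$ that sum to zero, and set

$$f_i':=f'+s_iv,\qquad v(x):=\frac\sigma4\Big(2+\sin\frac xw\Big),\qquad w:=\max\Big\{\frac\sigma\delta,\ 4\gamma n\sigma\Big\}.$$

Then $\sigma/4\le v\le3\sigma/4$, $|v'|\le L/4$ and $|v''|\le\rho/4$, so the instance is admissible. For small $\varepsilon$ we have $w\le X$ and $8192\,\varepsilon\le\sigma/(4n)$. Every step then has length between $\gamma\sigma/8$ and $\gamma\sigma$. In particular, an epoch stays within $w/4$ of its starting point.

Let $U$ be an antiderivative of $1/v$. It is increasing, and on $[-w,w]$ it satisfies $U''=-v'/v^2\le-1/(8\sigma w)$. For a step $x^+=x+\gamma(2\varepsilon-s_iv(x))$ inside this interval, Taylor's theorem gives

$$U(x^+)-U(x)\le-\gamma s_i+\frac{8\gamma\varepsilon}\sigma-\frac{\gamma^2\sigma}{1024\,w}\le-\gamma s_i .$$

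The last inequality holds because $\gamma\sigma^2/w=\min\{\gamma\delta\sigma,\sigma/(4n)\}\ge8192\,\varepsilon$.

The signs cancel over any permutation. Hence an epoch that starts in $[0,w/4]$ ends no further right than it started. An epoch that starts below $0$ ends below $w/4$. By induction, all iterates stay in $(-\infty,w/2]$, where $|f'|=2\varepsilon$.

**Case 2.** Fix a smooth, compactly supported $\psi:\mathbb R^2\to\mathbb R$ with $\psi(a,b)=a^2+2b(1-a^2)$ near the segment $[-1,1]\times\{0\}$. On this segment,

$$\|\nabla\psi(a,0)\|^2=4\big(a^2+(1-a^2)^2\big)\ge3.$$

Put $f(x):=\varepsilon h\,\psi(x/h)$ with $h:=C_\psi\sqrt{\varepsilon/\rho}$. For a large enough absolute constant $C_\psi$, the Hessian of $f$ is $\rho$-Lipschitz. For small $\varepsilon$, the function is $L$-smooth and its range has length at most $F_0$.

If $\gamma<2h/\sigma$, the claim follows from (17). Otherwise put $q:=2h/\gamma-2\varepsilon$, so that $|q|\le\sigma$, and define

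$$f_i(a,b):=f(a,b)+(-1)^{i+1}qa .$$

The order $1,2,\dots,n$ is balanced everywhere with constants $(\sigma,0,0)$. Start at $x_0=(h,0)$. Since $\nabla f(\pm h,0)=(\pm2\varepsilon,0)$, the iterates alternate between $(h,0)$ and $(-h,0)$ forever. On the segment joining these points, $\|\nabla f\|\ge\sqrt3\,\varepsilon$. ∎
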